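# Contextual Pricing in a Fixed Non-Stationary Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to $T$ buyers whose values are linear in an observed context and a hidden, moving feature vector. If the vector has total variation $V$, worst-case regret against full surplus grows like $\sqrt{TV}$, but the hard instances are rebuilt for every $T$. We ask what one fixed market costs as its traffic grows: buyer $t$ has feature vector $\theta(t/T)$, for a path $\theta$ of bounded variation that does not depend on $T$.

We show that only upward jumps matter at the $\sqrt T$ scale. Let $J$ be the sum of the norms of the positive parts of the jumps of $\theta$. For any $\alpha,\beta>0$, one randomized algorithm has expected regret at most $(\alpha+\beta+J/\alpha+o(1))\sqrt T$ on every such market. This holds in every dimension, for adaptive contexts, and without knowledge of $V$. Over markets with $J\le W$, the optimal coefficient of $\sqrt T$ is exactly $\sqrt{2W}$ for identical contexts, and lies between $\sqrt{2W}$ and $2\sqrt W$ for heterogeneous contexts. Randomization is necessary: deterministic algorithms have coefficient $\Omega(d^{1/4}\sqrt W)$ in dimension $d$.

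## 1 Introduction

Over one selling season, willingness to pay may follow a slow trend, move quickly during short spells, and shift overnight after a product review. A seller with ten times the traffic faces the same season, sampled ten times as finely. Such a seller would like to know which of these changes remain expensive to learn.

We study this in the model of Feng and Rezaeimoghadam (2026). Each of $T$ buyers has a public context and a hidden feature vector, both nonnegative and $d$-dimensional. Her value is their inner product. The seller posts a price and learns only whether it was accepted. Regret is the sum of the values minus the revenue.

Given a bound $V$ on the total variation of the features, Feng and Rezaeimoghadam obtain regret $O((d^2+d^{3/2}\sqrt{TV})\log^2T)$. They also give a lower bound of order $\sqrt{TV}$, adapted from Paes Leme et al. (2021). In that construction the value takes a fresh random direction every $\sqrt{T/V}$ rounds, so the market becomes more erratic as more buyers arrive. We exchange the order of the quantifiers:

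> *If the path of the market is fixed and only the number of buyers grows, which part of its variation must the seller pay for, and how much does contextual heterogeneity add?*

### 1.1 Our Results and Techniques

A path of bounded variation is the sum of an absolutely continuous part, a singular continuous (Cantor) part, and jumps. Let $J$ measure its upward jumps, and let $\rho$ be the limit superior of expected regret divided by $\sqrt T$. We obtain the following optimal worst-case values of $\rho$.

| Seller | Contexts | Markets | Optimal coefficient |
|---|---|---|---|
| randomized | identical | $J\le W$ | $\sqrt{2W}$ |
| randomized | arbitrary | $J\le W$ | between $\sqrt{2W}$ and $2\sqrt W$ |
| deterministic | arbitrary | singular variation $\le W$ | $\Theta(d^{1/4}\sqrt W)$ |

The first two rows place no bound on $V$. On a fixed market, we therefore remove the logarithms and the dimension from the leading term, and replace $V$ by a quantity that can be zero. In particular, one algorithm makes $\rho$ as small as desired on all continuous markets, including the Cantor staircase.

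We start with identical contexts (Section 3). Occasional high prices, called audits, detect upward jumps. Between jumps, a tracker follows a local linear trend and prices slightly below it. The main difficulty is the Cantor part, which has no useful trend and is carried by an unknown null set. We let the price margin grow with a maximal function of the seller's estimated past losses. The margin is then small on average, and large for almost all of the time in which the Cantor part causes losses.

Heterogeneous contexts add a second difficulty (Section 4). A purely downward jump can cause persistent underpricing in another context, even if the relaxed feasible sets of Feng and Rezaeimoghadam are narrow at every scale. We run two copies of their construction on observations separated in time. A jump can mislead only one copy.

### 1.2 Further Related Work

**Pricing with binary feedback.** Kleinberg and Leighton (2003) treat a fixed value. Cohen et al. (2020) and Liu et al. (2021) treat a fixed feature vector, as does recent work on contextual search by Cosson et al. (2026). The two papers discussed above are the closest to ours. We take batches, relaxed feasible sets and lower-envelope prices from Feng and Rezaeimoghadam. Our audits are the checking rounds of Paes Leme et al. (2021).

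**Smooth and abrupt change.** Besbes et al. (2014) study bandits under variation budgets. Jia et al. (2023) also sample a path at times $t/T$, but let the path depend on $T$. They find that Lipschitz continuity does not improve the minimax rate. Under noisy demand, Keskin and Zeevi (2017) find bursts easier than gradual change, and Jiang and Zhao (2026) adapt to both. In our setting, gradual change is the cheaper kind.

**Fixed instances and inspection.** A gap between fixed-instance and minimax rates is familiar in statistics (Brown et al., 1997) and learning theory (Bousquet et al., 2021). Extracting one hard instance from a random one is also standard (Antos and Lugosi, 1998). The square-root balance between inspection and detection delay goes back at least to Barlow et al. (1963). Zhang (2026) studies a related trade-off for bandits with a single improvement. Our contribution is to show that pricing along an arbitrary path of bounded variation reduces to this balance.

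**Geometric tools.** Our tracker combines centroids of log-concave densities (Paes Leme et al., 2022) with work functions from convex body chasing (Argue et al., 2020; Sellke, 2020). It rewards hypotheses under which the seller has been losing, as in deterministic apple tasting (Chase and Mehalel, 2024).

## 2 Preliminaries

**Environment.** Let $\mathcal X=\{x\in\mathbb R^d:x\ge0,\ \|x\|\le1\}$, with the Euclidean norm. A *market* is a right-continuous path $\theta:[0,1]\to\mathcal X$ of finite total variation $V$. A *step market* is piecewise constant with finitely many pieces.

With horizon $T$, buyer $t$ has feature vector $\theta_t=\theta(t/T)$, a nonnegative unit context $u_t$, and value $v_t=\langle\theta_t,u_t\rangle$. The seller sees $u_t$, posts $p_t$, and observes $\mathbf 1\{v_t\ge p_t\}$. The seller knows $T$ and $d$. The rule choosing $u_t$ may depend on $T$, $\theta$ and all earlier prices. Identical contexts correspond to $d=1$.

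**Regret coefficient.** Let $\mathrm{Regret}_T=\sum_t(v_t-p_t\mathbf 1\{v_t\ge p_t\})$, and define
$$
\rho(\mathrm{Alg},\theta)=\limsup_{T\to\infty}\ \sup_{\text{context rules}}\ \frac{\mathbb E[\mathrm{Regret}_T]}{\sqrt T}.
$$

**Decomposing the variation.** The derivative measure of $\theta$ is the sum of an absolutely continuous part $\theta'(s)\,ds$, a singular atomless part $D^c\theta$, and jumps $\Delta_s=\theta(s)-\theta(s-)$. Set
$$
J=\sum_s\|(\Delta_s)_+\|,\qquad V^{\rm sing}=|D^c\theta|([0,1])+\sum_s\|\Delta_s\|,
$$
where the positive part is taken coordinatewise. Thus $J\le V^{\rm sing}\le V$.

**Conventions.** Algorithms may propose any real price. For a negative proposal we post $0$. For a proposal above $1$ we post $1$ and record a rejection. A round's regret is then at most
$$
\operatorname{loss}(p,v)=\begin{cases}1,&p>v,\\ \min\{1,v-p\},&p\le v.\end{cases}
$$
Our algorithms use exact integrals, and we do not analyze their running time. Throughout, $T$ is large and
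$$
h=T^{-1/2},\qquad \delta=T^{-1/3},\qquad n=\lceil T^{2/3}\rceil,\qquad K=T^{1/3}.
$$

## 3 Warm-Up: The Exact Coefficient for Identical Contexts

In this section $d=1$. We state the components for general $d$ so that Section 4 can reuse them.

**Algorithm overview.** The algorithm works in *batches* of at most $n$ rounds. It will use only $O(T^{1/3})$ batches in expectation, so it can afford to relearn the market in each one. Its first component supplies a coarse price.

**Definition 3.1.** In each round of a batch, a *floor procedure* either explores with a price of its choice or returns a floor $\ell_t\in[0,1]$. It must satisfy the following.

- **(F1)** It explores at most $G=O(d^2\log^4T)$ times per batch.
- **(F2)** If the batch's features through round $t$ have diameter at most $r$, then $v_t-\ell_t\le16d\max\{r,\delta\}$. If $r\le\delta$, then also $\ell_t\le v_t$.
- **(F3)** Let $\tau\le t$ and $x^-,x^+\in\mathcal X$. Suppose the batch's features are within $r$ of $x^-$ before round $\tau$, and within $r$ of $x^+$ from $\tau$ through $t$. Then $v_t-\ell_t\le\|(x^+-x^-)_+\|+17d\max\{r,\delta\}$.

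For $d=1$, begin the batch with binary search until the interval $[p^{\min},p^{\max}]$ has length at most $\delta$. Then always return $\ell=\max\{0,p^{\min}-\delta\}$. Some search rounds $t',t''$ satisfy $v_{t'}\le p^{\max}$ and $v_{t''}\ge p^{\min}$. Hence $v_{t'}-2\delta\le\ell\le\max\{0,v_{t''}-\delta\}$, which gives (F2) and (F3).

The second component refines the floor. It pays only for variation around a linear trend, which it does not need to know. For an interval $I$ of rounds, let
$$
D(I,w)=\sum_{t:\ t,t+1\in I}\|\theta_{t+1}-\theta_t-w\|.
$$

**Lemma 3.2 (Tracker).** For each margin $\varepsilon\in(0,1]$ there is a deterministic procedure proposing prices $q_t$ with the following property. Suppose it receives feedback on any subset $R$ of the rounds of a batch. Then, for every prefix $I$ of the batch and every $\|w\|\le1/n$,
$$
\sum_{t\in I\cap R}\operatorname{loss}(q_t,v_t)\le C_1\Big(\varepsilon|I|+\frac{\sqrt d}{\varepsilon}D(I,w)+d\log\frac{2d}{\varepsilon}\Big),
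$$
where $C_1$ is a universal constant.

The proof is in Appendix A.

The third component chooses the margin. The seller cannot observe underpricing, so it estimates its loss through rare *surveys* at a random markup. Write $\hat L_t$ for the estimate in round $t$, which is zero unless Algorithm 1 sets it. Define
$$
\Lambda_t=h\sum_{r<t}\hat L_r,\qquad H_t=\frac{\Lambda_t}{1+\Lambda_t},\qquad M_t=\max_{1\le r\le t}\frac{T(H_t-H_r)}{t-r+n}.
$$
Thus $M_t$ is large when estimated losses have been concentrated in some recent period. The normalization $H_t<1$ removes the need to know $V$.

**Algorithm 1** (parameters $\alpha>0$ and $\eta\in(0,1]$).

Schedule an audit every $P=\lceil1/(\alpha h)\rceil$ rounds, with a uniformly random phase. Put $\pi=\eta h$. When a batch begins at round $t$, start a new floor procedure and a new tracker with margin $\varepsilon=\eta h(1+\sqrt{M_t})$. In each round:

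1. If the floor procedure explores, post its price.
2. Otherwise, if an audit is scheduled, post $\ell_t+17d\delta$. End the batch if it is accepted.
3. Otherwise, let $b_t=\max\{\ell_t,q_t\}$ and do one of the following.
   - *Survey, with probability $\pi$.* Draw $U$ uniformly from $[0,1]$ and post $b_t+U^2$. If it is accepted, set $\hat L_t=2U(1-\pi)/\pi$.
   - *Regular round, with probability $1-\pi$.* Post $b_t$, and set $\hat L_t=1$ if it is rejected. If it is rejected and $\ell_t>q_t$, end the batch. In every other case, give the outcome to the tracker.
4. End the batch if it has $n$ rounds or its estimates sum to at least $K$.

Since $M_t\le T/n$, all margins are at most $1$ for large $T$.

**Regret guarantee and its analysis.** Let $C_0=1+3C_1$.

**Theorem 3.3.** For $d=1$ and every market, Algorithm 1 satisfies
$$
\rho\le\alpha+\frac{J}{2\alpha}+C_0\eta .
$$
Moreover, for every algorithm and every $W>0$, the supremum of $\rho$ over step markets with $J\le W$ and $V\le2W$ is at least $\sqrt{2W}$. Consequently, for every $W\ge0$,
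$$
\inf_{\mathrm{Alg}}\ \sup_{\theta:\,J\le W}\rho(\mathrm{Alg},\theta)=\sqrt{2W}.
$$

At $W=0$ the infimum is not attained.

**Proposition 3.4.** Let $d=1$. If an algorithm has $\rho=0$ on all continuous, piecewise linear, nondecreasing markets, then it has $\rho=\infty$ on some absolutely continuous nondecreasing market.

We sketch the upper bound here. Appendices B and C contain the full proofs.

Audits cost $\alpha\sqrt T$. An upward jump waits half an audit period on average, which gives the term $J\sqrt T/(2\alpha)$. A downward jump causes at most $K+1=o(\sqrt T)$ regular rejections before its batch ends. A maximal inequality bounds the sum of the margins by $3\eta\sqrt T$.

It remains to handle continuous drift. Subtracting a trend in each batch removes almost all of the absolutely continuous variation. Almost all of the Cantor part lies in finitely many intervals of tiny total length. Within those intervals, a batch with large $M_t$ has a large margin, so its drift is cheap. The batches with small $M_t$ have little estimated loss in total, by the definition of $M_t$. Since the estimates are unbiased, they also have little expected loss.

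## 4 Dimension-Free Pricing for Heterogeneous Contexts

Two parts of Algorithm 1 must change. Audits become independent, because a context rule could learn a periodic schedule. We also need a new floor procedure.

**Relaxed feasible sets.** We use the multiscale sets of Feng and Rezaeimoghadam (2026), replacing their ellipsoids by the volume potential of Liu et al. (2021). Let $\mathbb B$ be the unit ball. Take scales $\lambda=\delta,2\delta,4\delta,\dots$, ending at the first one that is at least $\sqrt2$.

A *locator* stores the outcomes of its own exploration rounds. Let $S^{(\lambda)}$ be the set of points of $\mathcal X$ that satisfy every stored halfspace constraint up to slack $\lambda$. These sets are nested, and the largest is nonempty because $\mathcal X$ has diameter at most $\sqrt2$.

Given $u$, the locator explores if some nonempty $S^{(\lambda)}$ has width greater than $8d\lambda$ in direction $u$. It chooses such a scale and posts the price that bisects the volume of $S^{(\lambda)}+\lambda\mathbb B$. Otherwise it returns the minimum of $\langle x,u\rangle$ over the smallest nonempty set.

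**Lemma 4.1.** A locator explores at most $N=O(d\log^2T)$ times. Suppose it returns $\ell$ for context $u$, and $x\in\mathcal X$ is within $r$ of the feature vector of every stored round. Then $\langle x,u\rangle-\ell\le16d\max\{r,\delta\}$. If $r\le\delta$, then also $\ell\le\langle x,u\rangle$.

*Proof.* Suppose scale $\lambda$ is explored. Let $a$ be the largest volume of a section of $S^{(\lambda)}+\lambda\mathbb B$ orthogonal to $u$. The two cones over that section show that the body has volume at least $8\lambda a$. The new body lies in one half of the old body together with a slab of width $2\lambda$. Its volume is therefore at most $3/4$ of the old volume. While the body is nonempty, its volume is between $\lambda^d$ and $(1+\lambda)^d$ times that of $\mathbb B$. Each of the $O(\log T)$ scales is thus explored $O(d\log T)$ times.

For the remaining claims, assume $r\le\sqrt2$ and take the smallest scale $\lambda\ge r$. Then $x\in S^{(\lambda)}$ and $\lambda\le2\max\{r,\delta\}$. By nesting, $\ell$ is attained at a point of $S^{(\lambda)}$, so $\langle x,u\rangle-\ell\le8d\lambda$. If $r\le\delta$, then $x$ lies in the set defining $\ell$. ∎

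**One locator is not enough.** Lemma 4.1 gives (F1) and (F2). The obstacle is (F3).

**Example 4.2 (A downward jump that causes underpricing).** Let the features jump from $(1/2,1/2)$ to $(1/4,1/2)$. For illustration, prescribe stored queries that determine two values to within $\delta$: that of context $(1,0)$ before the jump, and that of $(1,1)/\sqrt2$ after it.

All outcomes agree with the constant vector $(1/2,1/4)$. Every $x\in S^{(\lambda)}$ satisfies $|x_1-1/2|\le2\lambda$ and $|x_1+x_2-3/4|\le2\sqrt2\lambda$, so $|x_2-1/4|\le5\lambda$. Every scale is therefore narrow in direction $(0,1)$. The floor for that context is at most $1/4$, although its value has been $1/2$ throughout.

**Algorithm for the general environment.** Keep a *senior* and a *junior* locator. If the senior asks to explore, let it explore and erase the junior's data. Otherwise, let the junior explore if it asks. If neither asks, return the larger of their floors.

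**Lemma 4.3.** This is a floor procedure.

*Proof.* There are at most $N+(N+1)N$ explorations, which gives (F1). Applying Lemma 4.1 to both locators with $x=\theta_t$ gives (F2).

Every round stored by the senior precedes every round stored by the junior. Hence either all of the senior's rounds precede $\tau$, or none of the junior's do. By Lemma 4.1,
$$
\ell_t\ge\min\{\langle x^-,u_t\rangle,\langle x^+,u_t\rangle\}-16d\max\{r,\delta\}.
$$
Also $v_t\le\langle x^+,u_t\rangle+r$. Finally, $\langle x^+-x^-,u_t\rangle\le\|(x^+-x^-)_+\|$ because $u_t\ge0$. This proves (F3). ∎

**Algorithm 2.** Run Algorithm 1 with this floor procedure. Schedule an audit in each round independently with probability $\alpha h$, after the context is revealed.

**Regret guarantee and its analysis.**

**Theorem 4.4.** For every $d$ and every market, Algorithm 2 satisfies
$$
\rho\le\alpha+\frac J\alpha+C_0\eta .
$$
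Consequently, for every $d$ and every $W\ge0$,
$$
\sqrt{2W}\ \le\ \inf_{\mathrm{Alg}}\ \sup_{\theta:\,J\le W}\rho(\mathrm{Alg},\theta)\ \le\ 2\sqrt W .
$$

After a jump at $s$, (F3) limits the underpricing to $\|(\Delta_s)_+\|+o(1)$ per round. Each noticeably underpriced round ends the batch with probability at least $\alpha h$, whatever its context. The dimension enters only through terms that vanish in the limit.

A deterministic seller cannot achieve this, because the jump may affect only the contexts that it is not about to test.

**Theorem 4.5.** For every $W>0$, some deterministic algorithm has $\rho\le2C_1d^{1/4}\sqrt W$ on all markets with $V^{\rm sing}\le W$. Moreover, for $d\ge2$, every deterministic algorithm has $\rho\ge(d-1)^{1/4}\sqrt W/30$ on some step market with $J\le W$ and $V\le2W$.

We leave two questions open: the exact constant in Theorem 4.4 for $d\ge2$, and whether $J$ can replace $V^{\rm sing}$ in the deterministic upper bound.

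## Appendix A Technical Background: The Tracker

### A.1 Log-concave densities

Linear marginals of log-concave densities are log-concave. A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$, and lies on each side of its mean with probability at most $1-1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

We also use a standard inequality. If $F$ is convex on $\mathbb R^k$ and $Y$ has density proportional to $e^{-F}$, then
$$
\mathbb EF(Y)-\min F\le k.\tag{1}
$$
To check it, normalize so that $\min F=F(0)=0$. Convexity gives $F((1-s)y)\le(1-s)F(y)$, and hence $\mathbb Ee^{sF(Y)}\le(1-s)^{-k}$ for $0<s<1$. Apply Jensen's inequality and let $s\to0$.

Put $k=2d$ and $\kappa=\sqrt{2k}/\varepsilon$. For a continuous convex function $f$ on a nonempty compact convex subset of $\mathbb R^k$, define its *envelope*
$$
\bar f(y)=\min_x\{f(x)+\kappa\|y-x\|\}.
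$$
The envelope is convex and $\kappa$-Lipschitz, and $\bar f\le f$ on the domain of $f$.

**Lemma A.1.** Let $Y$ have density proportional to $e^{-\bar f}$, and let $X$ be a measurable choice of minimizer for $\bar f(Y)$. Then $\mathbb E|\langle Y-X,z\rangle|\le\varepsilon$ whenever $\|z\|\le1$.

*Proof.* Assume $\|z\|=1$, and write $r=\|Y-X\|$ and $a=\langle Y-X,z\rangle$. We have $\kappa r=\bar f(Y)-f(X)\le\bar f(Y)-\min\bar f$, so (1) gives $\mathbb Er\le k/\kappa$. Next, reading $0/0$ as $0$,
$$
\bar f(Y-az)\le f(X)+\kappa\sqrt{r^2-a^2}\le\bar f(Y)-\frac{\kappa a^2}{2r}.
$$
Condition on the line through $Y$ parallel to $z$, and apply (1) in dimension one. This gives $\mathbb E[a^2/r]\le2/\kappa$. By Cauchy–Schwarz, $\mathbb E|a|\le\sqrt{2k}/\kappa=\varepsilon$. ∎

### A.2 Proof of Lemma 3.2

Let the batch begin at $t_0$. Absorb the trend by setting
$$
z_t=\tfrac12\Big(u_t,\ \frac{t-t_0}{n}u_t\Big),\qquad x_t=2\big(\theta_t-(t-t_0)w,\ nw\big).
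$$
Then $v_t=\langle x_t,z_t\rangle$ and $\|z_t\|\le1$. Each $x_t$ lies in the centered ball $\mathcal B\subset\mathbb R^k$ of radius $5$, and the variation of $(x_t)$ on $I$ is $2D(I,w)$. The tracker uses only $z_t$.

**The procedure.** Its state is a function $F$, initially the envelope of the zero function on $\mathcal B$. Let $\mu$ and $\sigma$ be the mean and standard deviation of $\langle Y,z_t\rangle$ under the density proportional to $e^{-F}$. Propose $q_t=\mu-6\varepsilon$. On receiving feedback, replace $F$ by $F'=\bar f$, with $f$ chosen as follows.

- (a) After a rejection, $f$ is $F$ restricted to $\{x\in\mathcal B:\langle x,z_t\rangle\le q_t\}$.
- (b) After an acceptance with $\sigma>120\varepsilon$, $f$ is $F$ restricted to $\{x\in\mathcal B:\langle x,z_t\rangle\ge q_t\}$.
- (c) After any other acceptance, $f(x)=F(x)-\langle x,z_t\rangle+q_t$ on $\mathcal B$.

Each domain contains $x_t$. Because $F$ is the envelope of a function with domain inside $\mathcal B$, it is also the envelope of $F|_{\mathcal B}$.

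**The potential.** Let $Z(F)=\int e^{-F}$ and $\Psi=\log Z(F)+F(x_t)$. Write $c_k=\int e^{-\|y\|}dy$. Initially $F(y)\ge\|y\|-5$ and $F(x_t)=0$, so $\Psi\le5+\log c_k$. Lipschitz continuity always gives $\Psi\ge\log c_k-k\log\kappa$. It also shows that the movement of $x_t$ raises $\Psi$ by at most $2\kappa D(I,w)$ in total.

Now consider an update, and let $(Y',X')$ be the pair from Lemma A.1 for $F'$.

In cases (a) and (b), we have $F'\ge F$ and $F'(x_t)=F(x_t)$. In case (a), $\langle X',z_t\rangle\le\mu-6\varepsilon$. By Markov's inequality, $\langle Y',z_t\rangle\le\mu$ with probability at least $5/6$. Hence
$$
\tfrac56Z(F')\le\int_{\langle y,z_t\rangle\le\mu}e^{-F}\le(1-1/e)Z(F).
$$
In case (b), similarly, $\langle Y',z_t\rangle\ge\mu-12\varepsilon$ with probability at least $5/6$. Hence
$$
\tfrac56Z(F')\le(1-1/e+12\varepsilon/\sigma)Z(F).
$$
In both cases $Z(F')\le0.88\,Z(F)$, so $\Psi$ falls by at least $1/10$.

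In case (c), $|F'-F-q_t|\le5$ everywhere. The new normalized density is thus at most $e^{10}$ times the old one. Moreover,
$$
F(Y')\le F(X')+\kappa\|Y'-X'\|=F'(Y')+\langle X',z_t\rangle-q_t .
$$
By Jensen's inequality and Lemma A.1,
$$
\log\frac{Z(F')}{Z(F)}\le\mathbb E[F(Y')-F'(Y')]\le\varepsilon+e^{10}\sigma+6\varepsilon=O(\varepsilon).
$$
Also $F'(x_t)\le F(x_t)-(v_t-q_t)$.

Every update therefore changes $\Psi$ by at most $O(\varepsilon)-\operatorname{loss}(q_t,v_t)/10$. Summing over $I\cap R$ proves the lemma. ∎

## Appendix B Upper Bounds

We analyze Algorithms 1 and 2 together. In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on $d$, $\theta$ and all fixed parameters. They do not depend on the context rule.

Let $m$ be the number of batches. Batch $i$ starts at round $t_i$, has length $n_i$, and uses margin $\varepsilon_i$. Put $L_t=\operatorname{loss}(b_t,v_t)$ in regular rounds and $L_t=0$ otherwise.

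### B.1 Estimates, margins and restarts

Let $\mathcal F_t$ contain everything determined before the survey coin of round $t$. For $x\in[0,1]$, we have $\mathbb E[2U\mathbf 1\{U^2\le x\}]=x$. Therefore
$$
\mathbb E[\hat L_t\mid\mathcal F_t]=\mathbb E[L_t\mid\mathcal F_t].\tag{2}
$$

Whenever the tracker receives an outcome, that outcome is correct for $q_t$, and $L_t\le\operatorname{loss}(q_t,v_t)$. At most one regular round per batch is withheld from it. For a prefix $I$ of batch $i$ and $\|w\|\le1/n$, Lemma 3.2 thus gives
$$
\sum_{t\in I}L_t\le C_1\Big(\varepsilon_i|I|+\frac{\sqrt d}{\varepsilon_i}D(I,w)\Big)+O(\log T).\tag{3}
$$

**Lemma B.1 (Total margin).** In every run, $\sum_in_i\varepsilon_i\le3\eta\sqrt T$.

*Proof.* We use the covering argument of the one-sided Hardy–Littlewood maximal inequality. Suppose round $t$ belongs to batch $i$ and $M_{t_i}>y$. Since $t+1\le t_i+n$ and $H$ is nondecreasing, some $r\le t$ satisfies
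$$
H_{t+1}-H_r>y(t+1-r)/T.
$$
Select such intervals $[r,t]$ greedily from right to left. They are disjoint and cover all these rounds. Since $H$ increases by less than $1$, there are at most $T/y$ such rounds. Consequently,
$$
\sum_in_i\sqrt{M_{t_i}}\le T\int_0^\infty\min\{1,x^{-2}\}\,dx=2T.
$$
The definition of $\varepsilon_i$ finishes the proof. ∎

**Lemma B.2 (Overhead).** There is a constant $C_2=C_2(d,V,\eta)$ with $\mathbb E\Lambda_{T+1}\le C_2$ for large $T$. Moreover, $\mathbb Em=O(T^{1/3})$ and
$$
\mathbb E[\mathrm{Regret}_T]\le(\alpha+\eta)\sqrt T+\mathbb E\sum_tL_t+O(T^{1/3}\log^4T).\tag{4}
$$

*Proof.* By (F2), a batch ended by an accepted audit or a rejected floor has feature diameter greater than $\delta$. Thus
$$
m\le1+\frac Tn+\frac V\delta+\frac1K\sum_t\hat L_t .
$$
Summing (3) with $w=0$, and using Lemma B.1 and $\varepsilon_i\ge\eta h$, gives
$$
\sum_tL_t\le C_1\big(3\eta+\sqrt d\,V/\eta\big)\sqrt T+O(m\log T).\tag{5}
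$$
Take expectations and use (2). Since $\log T=o(K)$, the term involving $\mathbb E\sum_t\hat L_t$ can be absorbed on the left. This proves the first two claims.

For (4), exploration costs at most $Gm$. The expected numbers of audits and surveys are at most $\alpha\sqrt T$ and $\eta\sqrt T$. ∎

### B.2 Loss after a jump

Fix a finite set $\mathcal J$ of jump times. For $s\in\mathcal J$, the first round that sees the jump is $\tau_s=\lceil sT\rceil$. For large $T$, no batch contains two such rounds.

If the batch containing $\tau_s$ began before $\tau_s$, call its rounds from $\tau_s$ onward the *tail* of $s$. Otherwise that tail is empty. The *head* of a batch is the prefix left after removing its tail, if it has one.

**Lemma B.3 (Tails).** For Algorithm 2, the expected sum of $L_t$ over the tail of $s$ is at most $(\|(\Delta_s)_+\|/\alpha+o(1))\sqrt T$. For Algorithm 1, the same holds with $2\alpha$ in place of $\alpha$.

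*Proof.* Let $r_T$ be the variation of $\theta$ within distance $2n/T$ of $s$, excluding the jump at $s$. Then $r_T\to0$. Apply (F3) with $x^-=\theta(s-)$ and $x^+=\theta(s)$. Every non-exploration round of the tail satisfies
$$
v_t-\ell_t\le\|(\Delta_s)_+\|+17d\max\{r_T,\delta\}=\|(\Delta_s)_+\|+o(1).\tag{6}
$$
The tail has at most $K+1$ rejected regular rounds. In an accepted regular round, $L_t\le v_t-\ell_t$.

*Independent audits.* Accepted rounds with $v_t-\ell_t<17d\delta$ contribute at most $17d\delta n=O(T^{1/3})$. In a non-exploration round with $v_t-\ell_t\ge17d\delta$, an audit occurs with conditional probability $\alpha h$. That audit is accepted and ends the batch. The expected number of such rounds in the tail is therefore at most $1/(\alpha h)$. Now apply (6).

*Periodic audits.* By round $\tau_s+G$, binary search has finished and the floor is constant. Let $t'$ be the first scheduled audit at or after that round. Then
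$$
\mathbb E[t'-\tau_s]=G+\frac{P-1}2\le G+\frac1{2\alpha h},
$$
so (6) gives the claimed bound for the rounds before $t'$.

For a later regular round $t$ of the tail, the most recent audit $t''$ was rejected. Hence $v_t-\ell_t\le17\delta+|v_t-v_{t''}|$. Each audit is the most recent one for fewer than $P$ regular rounds. These bounds thus sum to at most $17\delta n+Pr_T=o(\sqrt T)$. ∎

### B.3 Loss from the remaining variation

**Lemma B.4 (Heads).** For every $\beta>0$, the finite set $\mathcal J$ can be chosen so that
$$
h\,\mathbb E\sum_{t\in\text{heads}}L_t\le3C_1\eta+\beta+o(1).
$$

*Proof.* We choose a large $A$, then a small $\xi\in(0,1)$, and finally a small $\zeta\in(0,\xi)$.

*Approximating the path.* Take a continuous $g:[0,1]\to\mathbb R^d$ with $\int\|\theta'-g\|\le\xi$. By singularity and inner regularity, there is a compact Lebesgue-null set $Q$ with $|D^c\theta|([0,1]\setminus Q)\le\xi$. Cover $Q$ by open intervals $O_1,\dots,O_\nu$ of total length at most $\xi$, and let $O$ be their union. These choices do not involve $\zeta$. Choose $\mathcal J$ so that the norms of all other jumps sum to at most $\zeta$.

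Let $I_i$ be the head of batch $i$. Put $w_i=g(t_i/T)/T$ and $D_i=D(I_i,w_i)$. For large $T$, we have $\|w_i\|\le1/n$.

No increment inside a head crosses a jump in $\mathcal J$. The total contribution of $\theta'-g$ and of the other jumps to $\sum_iD_i$ is at most $2\xi$. Replacing $g$ by its value at the start of each batch contributes $o(1)$, by uniform continuity. What remains is the Cantor mass of the heads. Since $Q$ has positive distance from the complement of $O$, a batch starting outside $O$ misses $Q$ for large $T$. Hence, for large $T$ and in every run,
$$
\sum_iD_i\le V+3,\qquad\sum_{i:\ t_i/T\notin O}D_i\le4\xi.\tag{7}
$$

Call batch $i$ *quiet* if $t_i/T\in O$, $M_{t_i}\le A$ and $\Lambda_{t_i}\le A$.

*Heads that are not quiet.* Apply (3) with $w_i$, and group the batches by a condition that fails. Every margin is at least $\eta h$, and it is at least $\eta h\sqrt A$ when $M_{t_i}>A$. By Lemma B.2, the probability that any $\Lambda_{t_i}$ exceeds $A$ is at most $C_2/A$. By (7) and Lemmas B.1 and B.2, $h$ times the expected loss of these heads is at most
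$$
3C_1\eta+\frac{C_1\sqrt d}{\eta}\Big(4\xi+\frac{V+3}{\sqrt A}+\frac{(V+3)C_2}{A}\Big)+o(1).\tag{8}
$$

*Quiet heads.* Whether round $t$ belongs to a quiet head is determined before that round. By (2), we may bound $\hat L_t$ in place of $L_t$.

Fix an interval $O_j$ in which a quiet batch starts. Let $a\le b$ be the first and last starting rounds of such batches. Since $M_b\le A$ and $\Lambda_a\le\Lambda_b\le A$,
$$
\Lambda_b-\Lambda_a=(1+\Lambda_a)(1+\Lambda_b)(H_b-H_a)\le(1+A)^3\Big(|O_j|+\frac nT\Big).
$$
This accounts for all these heads except the one starting at $b$.

The continuous part of the variation measure has no atoms. So for large $T$, every head has feature diameter at most $2\zeta$. By (F2), an accepted survey in a head then has $U^2\le32d\zeta$. Its estimate satisfies $h\hat L_t\le12\sqrt{d\zeta}/\eta$. A regular round has $\hat L_t\le1$, and the estimates before the last round of a head sum to less than $K$. The head starting at $b$ therefore contributes at most $12\sqrt{d\zeta}/\eta+o(1)$.

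Summing over $j$, we find that $h$ times the expected loss of the quiet heads is at most
$$
(1+A)^3\xi+\frac{12\nu\sqrt{d\zeta}}{\eta}+o(1).\tag{9}
$$
Choosing $A$, $\xi$ and $\zeta$ in that order makes the sum of (8) and (9) at most $3C_1\eta+\beta+o(1)$. ∎

### B.4 Proofs of the upper bounds

**Theorems 3.3 and 4.4.** Combine (4), Lemma B.4, and Lemma B.3 summed over the finite set $\mathcal J$. Letting $\beta\to0$ gives both bounds on $\rho$. For the bounds over $J\le W$, take $\alpha=\sqrt{W/2}$ or $\alpha=\sqrt W$, respectively, and let $\eta\to0$. If $W=0$, let $\alpha\to0$ as well. ∎

**Theorem 4.5.** Post the tracker's price in every round, with margin $d^{1/4}\sqrt W\,h$. Restart it every $n$ rounds. With the trends $w_i$ of Lemma B.4, the residual variations of the complete batches sum to at most $V^{\rm sing}+\xi+o(1)$. Apply Lemma 3.2 and let $\xi\to0$. ∎

**Remark B.5 (Finite horizons).** The convergence cannot be uniform over markets, because of the minimax lower bound. However, (4) and (5) use only $V$. They give expected regret at most
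$$
\big(\alpha+C_0\eta+C_1\sqrt d\,V/\eta+o(1)\big)\sqrt T
$$
uniformly over sequences with a fixed variation budget $V$.

If $\theta$ is a $C^2$ path plus finitely many steps, take $g=\theta'$ and let $\mathcal J$ contain every jump. Then $\sum_iD_i$ and $r_T$ are $O(n/T)$. Applying (3) to every head shows that the lower-order regret term in Theorems 3.3 and 4.4 is $O(T^{1/3}\log^4T)$.

## Appendix C Lower Bounds

### C.1 Randomized algorithms

We prove the lower bound in Theorem 3.3. Embedding it in the first coordinate gives the lower bound in Theorem 4.4.

Fix an integer $k>W$ and a large $A$, and put $\gamma=W/k$. Draw a market as follows. The value starts at $1-\gamma$ and waits for an exponential time of rate $k$. It then equals $1$ for time $k^{-2}$ and returns to $1-\gamma$. This cycle occurs $k$ times, with independent waits, and afterwards the value stays low. The restriction to $[0,1]$ is a step market with $J\le W$ and $V\le2W$. Its law does not depend on $T$.

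Let $\Gamma$ be the time in $[0,1]$ spent in the $k$ waits. Their total length has mean $1$ and variance $1/k$, and the high spells last at most $1/k$ in total. Hence $\mathbb E\Gamma\ge1-1/k-k^{-1/2}$.

Divide the rounds into windows of length $\omega=\lceil A\sqrt T\rceil$, discarding an incomplete one. Consider a window $t_0+1,\dots,t_0+\omega$ for which the market is waiting at time $t_0/T$. Condition on the seller's random seed and on the market up to that time. In the *reference run*, the value stays low throughout the window. Call a round a *probe* if its reference price exceeds $1-\gamma$, and let $N$ be the number of probes.

Assign the window a charge:

- If no jump occurs in it, charge $\min\{(1-\gamma)N,\ A\sqrt{2W}\}$.
- Otherwise, charge $\gamma$ for each round from the first high round up to, but excluding, the first probe at or after that round. Stop at the end of the window if there is no such probe.

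All other windows have charge zero. For large $T$, the charge is at most the window's regret. Indeed, a high spell outlasts the window, and the actual run agrees with the reference run until a probe meets the high value.

No jump occurs with conditional probability $1-o(1)$. Each round is the first high round with probability $(1-o(1))k/T$, uniformly over the window. The non-probes form at most $N+1$ runs, whose lengths $l_j$ satisfy
$$
\sum_j\frac{l_j(l_j+1)}2\ge\frac{(\omega-N)^2}{2(N+1)}.
$$
The conditional expected charge is therefore at least
$$
(1-o(1))\Big[\min\{(1-\gamma)N,A\sqrt{2W}\}+\frac{W(\omega-N)^2}{2T(N+1)}\Big]\ge A\sqrt{2(1-\gamma)W}-1-o(1).
$$
The last step is immediate if the minimum equals $A\sqrt{2W}$. Otherwise $N$ is bounded independently of $T$, and we apply the AM–GM inequality to $(1-\gamma)(N+1)$ and $WA^2/(2(N+1))$.

Let $f_T(\theta)$ be the total charge divided by $\sqrt T$, averaged over the seed. The number of windows that begin during a wait, divided by $\sqrt T$, converges boundedly to $\Gamma/A$. The total charge never exceeds $\sqrt{2WT}+W\omega$, so $f_T$ is uniformly bounded. The reverse Fatou lemma gives
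$$
\mathbb E\limsup_Tf_T(\theta)\ge\Big(\sqrt{2(1-\gamma)W}-\frac1A\Big)\mathbb E\Gamma .
$$
Since $\rho(\mathrm{Alg},\theta)\ge\limsup_Tf_T(\theta)$, letting $A,k\to\infty$ proves the claim. ∎

### C.2 Deterministic algorithms

We prove the lower bound in Theorem 4.5. Put $r=d-1$ and index the coordinates by $0,\dots,r$. The contexts cycle through the *types* $(e_0+e_i)/\sqrt2$ for $i=1,\dots,r$. At the feature vector $e_0/2$, every type has value $v^0=1/\sqrt8$.

Let $k=\lceil2W\rceil$ and $\gamma=W/k\le1/2$. For each period $[(j-1)/k,j/k)$, independently draw a uniform time $s_j$ in its first half and a uniform subset $E_j\subseteq\{1,\dots,r\}$. Set
$$
\theta(s)=\frac{e_0}2+\frac{\gamma}{\sqrt r}\sum_{i\in E_j}e_i\quad\text{for }s\in[s_j,j/k),
$$
and $\theta(s)=e_0/2$ elsewhere. This is a step market with $J\le W$ and $V\le2W$.

Fix a large $T$ and write $R=r^{1/4}\sqrt{WT}$. Condition on the periods before $j$. Consider the reference run in which $E_j=\varnothing$, and call a price above $v^0$ a probe. We claim that period $j$ has regret at least $R/(30k)$ with conditional probability at least $2^{-r-1}$.

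If the reference run has at least $R/k$ probes in this period, the event $E_j=\varnothing$ proves the claim.

Otherwise, consider the window of $\omega=r\lfloor T/(10R)\rfloor$ rounds starting at $\lceil s_jT\rceil$. It lies inside the period for large $T$. Each possible starting round has probability at most $2k/T$, so the expected number of reference probes in the window is at most $2R\omega/T\le r/5$. With probability at least $1/2$, at least half of the types are not probed there. Given $s_j$, the set $E_j$ equals the set of unprobed types with probability $2^{-r}$.

On this event, the actual and reference runs agree throughout the window. Types outside $E_j$ have unchanged values, and types in $E_j$ are offered at most $v^0$. The regret is at least
$$
\frac\omega2\cdot\frac{\gamma}{\sqrt{2r}}=(1-o(1))\frac{R}{20\sqrt2\,k}\ge\frac R{30k}.
$$
This proves the claim.

For every large $T$, the total regret is thus at least $R/30$ with probability at least $2^{-(r+1)k}$. This probability bound does not depend on $T$. With positive probability, the event therefore occurs for infinitely many $T$. Any market on which it does has $\rho\ge r^{1/4}\sqrt W/30$. ∎

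### C.3 Proof of Proposition 3.4

We construct continuous, piecewise linear, nondecreasing markets $v^0\le v^1\le\cdots$, increasing horizons $T_j$, and tolerances $c_j$. Start with $v^0\equiv1/2$ and $c_0=1/2$.

Given $v^{j-1}$, put $x=c_{j-1}/2$. Each rejection costs at least $1/2$, so the expected number of rejections on $v^{j-1}$ is $o(\sqrt T)$. Rounds $2,\dots,T$ contain $\Theta(\sqrt T)$ disjoint windows of length $\lceil4j\sqrt T/x\rceil$. For a large horizon $T_j$, one of these windows has no rejection with probability at least $1/2$.

Obtain $v^j$ by adding a ramp to $v^{j-1}$. The ramp rises linearly from $0$ to $x$ between the round preceding that window and the window's first round, and is constant elsewhere. On the event above, all prices through the end of the window are unchanged. The regret on $v^j$ is then at least $4j\sqrt{T_j}$.

Choose $c_j\in(0,x]$ so small that, with probability at least $3/4$, every rejected price in the run on $v^j$ at horizon $T_j$ exceeds the value by more than $c_j$.

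Since $c_j\le c_{j-1}/2$, the limit $v=\lim_jv^j$ satisfies $0\le v-v^j\le c_j$ for all $j$. In particular $v\le1$. It is nondecreasing, and it is absolutely continuous because the derivatives of the ramps are summable in $L^1$.

With probability at least $1/4$, both events for $T_j$ occur. The runs on $v$ and $v^j$ then have the same prices and outcomes, and the regret on $v$ is at least as large. Thus $\mathbb E[\mathrm{Regret}_{T_j}]\ge j\sqrt{T_j}$ on $v$ for every $j$, and $\rho=\infty$. ∎
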